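# Extreme Degrees Set the Heavy-Traffic Delay of D2D Collaboration on Static Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In device-to-device (D2D) collaboration, a user hands a new task to a randomly polled neighbor whose queue is shorter. Wang, Ye and Lui study this rule on finite-degree graphs through a mean field model, and use the predicted delay to decide how much to offload. We determine the leading-order accuracy of that prediction in heavy traffic. Take a static random graph with a fixed, bounded degree distribution and minimum degree $k_{\min}\ge3$. Let the population grow, and then let the load $\rho$ tend to one. We prove that the mean workload is asymptotic to
$$\frac{\ln(1/(1-\rho))}{\ln(1+k_{\min}/k_{\max})}.$$
The mean field model gives the same formula with the average degree in place of $k_{\max}$. It is therefore correct to leading order *exactly when all degrees are equal*. Otherwise it underestimates the delay, by a factor that is unbounded over degree distributions. We also obtain the exponent of the idle probability in every degree class. The main step shows that removing one user lowers only a bounded expected number of nearby workloads by a fixed proportion.

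## I. Introduction

An edge server has limited capacity, so it pays to let nearby devices share their work. The power of two (Po2) choices does this with one poll per task. On the complete graph it cuts the mean workload from $\rho/(1-\rho)$ to about $\log_2(1/(1-\rho))$ [2], [3]. A real device, however, has only a few neighbors.

Wang, Ye and Lui [1] address this setting with ordinary differential equations (ODEs) indexed by degree. The stationary point supplies the delay and fairness constraints of their offloading scheme, and it matches their simulations at loads up to $0.9$. Other mean field limit theorems for static graphs require diverging degrees [4], [5]. At bounded degree, the workload tail is at least geometric [6], so the ODEs cannot be exact. That tail bound leaves open whether the ODEs give the right growth of the *mean* delay as $\rho\to1$.

Answering this question raises three difficulties. First, neighboring queues stay correlated however large the population is. Second, the workload level is fixed by the rare event that a user is idle, so we need the exact exponent of that event. Expansion of the graph yields an exponent, but loses a constant because large connected groups of users might drain together. Third, the natural way to rule out such groups is to cut links and work with independent pieces. Cutting a link removes tasks forever, and its effect must be controlled while the relaxation time diverges.

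We overcome these difficulties for static random graphs with bounded degrees, all at least three. Throughout, the population limit is taken before the heavy-traffic limit. Our contributions are as follows.

- We prove a *lower bound* on the mean workload that depends on the extreme degrees. For heterogeneous degrees it exceeds the mean field prediction at leading order.
- We prove a *matching upper bound*. In particular, the random 3-regular graph already attains the heavy-traffic constant of the complete graph.
- We find the *lower-tail exponent of every degree class*, and hence the heavy-traffic size of the fairness gap studied in [1].

## II. System Model

### A. Collaboration Graph

Fix a finite degree set $\mathcal K$ and probabilities $p(k)>0$ on it, with mean $\bar k$. Write $a=k_{\min}$ and $b=k_{\max}$, and assume $a\ge3$.

Let $\mathcal T$ be the random tree whose root $o$ has degree distribution $p$, and whose other vertices independently have degree $k$ with probability $kp(k)/\bar k$. This is the uncorrelated structure of [1].

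The users form simple graphs $G_N$ on $N$ vertices, with degrees $d_u\in\mathcal K$. Let $\partial S$ be the set of edges leaving $S$. We assume:

- **(G1)** For some $\alpha\in(0,1]$ independent of $N$, $|\partial S|\ge\alpha|S|$ whenever $|S|\le N/2$.
- **(G2)** For each $R$, the radius-$R$ ball around a uniform user converges in law to the radius-$R$ ball of $\mathcal T$.

Consider the uniform random graph with prescribed degrees in $\mathcal K$, whose proportions tend to $p$. It satisfies (G1) with probability tending to one [7, Lemma 5.3], and (G2) in probability [8, Ch. 4]. Our population limits therefore hold in probability for that graph.

### B. D2D Collaboration

Service times are exponential with mean one. After offloading, each user generates tasks at Poisson rate $\rho=1-\varepsilon$, which is $x_c\lambda/\mu$ in [1]. A task joins the shorter queue of its owner and a uniformly polled neighbor. A fair coin breaks ties.

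**Clocks.** Equivalently, each vertex has a rate-one service clock, and each edge $uv$ has an arrival clock of rate
$$\lambda_{uv}=\rho(1/d_u+1/d_v)\le1 .$$
Every arrival carries its own coin. A subgraph $H$ runs on the same clocks, with unchanged rates, and ignores the deleted edges. We write $H-F$ for $H$ without the edges touching a vertex set $F$.

Each ring preserves the coordinate-wise order of workloads, and deleting edges lowers workloads. Following Loynes [9], start empty at time $-t$ and let $t\to\infty$. The increasing limit $Q^H$ is stationary and depends only on the clocks of $H$. It satisfies $Q^{H'}\le Q^H$ when $H'\subseteq H$. The same construction applies on $\mathcal T$.

**Surplus.** Let $g(S)$ be the total rate of the edges touching $S$, minus $|S|$. Put $\eta=\alpha/(4b)$ and assume $\varepsilon\le\eta/2$. Then
$$g(S)\ge\frac{\rho|\partial S|}{b}-\varepsilon|S|\ge3\eta|S|. \tag{1}$$
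This holds in $G_N$ for $|S|\le N/2$. It also holds for every finite $S\subset\mathcal T$, because $|\partial S|\ge d_v+|S|-1$ for each $v\in S$.

Constants $c,C>0$ depend only on $p$ and $\alpha$ unless other arguments are shown. They never depend on $\rho$ or $N$. We write $\mathcal L$ for a generator.

## III. Population Limit and Lower Bound

In this section, we identify the limiting system and bound its workload from below.

### A. Population Limit

**Lemma 1.** *Fix $\rho<1$.*

*a) For every subgraph $H$ of $G_N$, $\frac1N\sum_u\mathbb P(Q^H_u\ge i)\le\rho^i$.*

*b) Let $F$ contain each vertex independently with probability $\delta\in[0,1)$. Any fixed-radius ball around a uniform user, marked by $F$ and $Q^{G_N-F}(0)$, converges in law to its counterpart on $\mathcal T$. Two independent uniform users have independent limits.*

See Appendix A for the proof. The mean workload and the state of [1] thus converge to
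$$m=\mathbb E\,Q^{\mathcal T}_o,\qquad s_{k,i}=\mathbb P(Q^{\mathcal T}_o\ge i\mid d_o=k).$$
By Little's law, a collaboratively processed task has mean delay $m/\rho$. Balancing arrivals and departures gives
$$\sum_kp(k)(1-s_{k,1})=\varepsilon. \tag{2}$$

### B. Influence of Extreme Degrees

Expansion keeps most users close to a common level.

**Lemma 2.** $\mathbb E|Q^{\mathcal T}_o-m|\le2b/\alpha$.

A degree-$k$ user whose neighbors all have degree $b$ is seldom polled. It receives tasks at rate at most $1+k/b$, so it can fall far below the common level. Define
$$\theta_k=\ln(1+k/b).$$

**Theorem 1.** *For $k\in\mathcal K$ and integers $0\le i\le m$, we have $1-s_{k,i+1}\ge ce^{-\theta_k(m-i)}$. Consequently,*
$$m\ge\frac{\ln(1/\varepsilon)}{\ln(1+k_{\min}/k_{\max})}-C .$$

Both results are proved in Appendix B. By (2), the common level must rise until these poorly supplied users are almost never idle. In particular, $m\to\infty$ as $\varepsilon\to0$.

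## IV. Matching Upper Bound

We now show that no collective way of draining a queue has a smaller exponent.

### A. Removing One User

For $w\ne o$, the *branch* $\mathcal T_w$ is the subtree formed by $w$ and its descendants. Given the degrees at smaller depths, the branches rooted at a given depth are independent, together with their clocks. Each is a copy of one random branch $\mathcal T^*$. Write $Q^*=Q^{\mathcal T^*}$, and measure depth in $\mathcal T^*$ from its own root.

A branch has permanently lost the arrivals on one edge. The following lemma limits the damage.

**Lemma 3.** *There is a constant $C_0$ such that, for every $\gamma>0$ and every $R$,*
$$\limsup_{\varepsilon\to0}\ \mathbb E\,\#\{v\in\mathcal T^*:\ \operatorname{depth}(v)<R,\ Q^*_v(0)\le(1-\gamma)m\}\le C_0 .$$

See Appendix C for the proof. It is essential that $C_0$ depends on neither $\gamma$ nor $R$.

### B. Recovery in a Finite Region

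Fix a realization of $\mathcal T$. A *region* is a finite set $B$ in which at most $n$ edges of $\partial B$ are declared *dead*. The other edges of $\partial B$ are *live*. A vertex of $B$ is *sheltered* if it is at distance at least $(n+1)/\eta$ from the inner end of every dead edge.

**Lemma 4.** *Let $H\subseteq\mathcal T$ contain the internal and live edges of $B$. Let $v$ be sheltered, and let $i,h\ge0$ be integers. Denote by $\mathcal A_t$ the event that $Q^H\ge i$ at the outer end of every live edge throughout $[0,t]$.*

*a) There are constants $\sigma,C_1>0$ such that, for $t\ge\max(1,C_1i)$,*
$$\mathbb P\Big(\mathcal A_{2t},\ \min_{[t,2t]}Q^H_v\le i-h\Big)\le C|B|\,t\,e^{-\sigma h}.$$

*b) For $\kappa\in(0,1)$ there is $C'=C'(|B|,\kappa)$ such that, for $t\ge C'i$,*
$$\mathbb P\big(\mathcal A_t,\ Q^H_v(t)\le i-h\big)\le C'\big(\rho e^{\theta_{d_v}}\big)^{-\kappa h}.$$

Appendix D gives the proof. Part a) has a recovery time independent of $|B|$, while part b) has the sharp exponent.

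### C. Amplification by Independent Branches

Set $L=\lceil3/\eta\rceil$ and $\tau=C_1m$. Let $f(i)$ be the probability that some depth-$L$ vertex of $\mathcal T^*$ has $Q^*<i$ at some time in $[0,\tau]$.

**Lemma 5.** *For each $\gamma\in(0,1)$ and all sufficiently small $\varepsilon$,*
$$f(\lfloor(1-\gamma)m\rfloor)\le e^{-\sigma\gamma m/12}.$$

The proof is in Appendix E. Although this exponent is small, it multiplies when several independent branches fail. Up to a negligible probability, only a bounded number of the branches around a user fail, and Lemma 4b) tolerates those.

**Theorem 2.** *Assume $k_{\min}\ge3$, (G1) and (G2). As $\varepsilon\to0$,*
$$m=(1+o(1))\,\frac{\ln(1/\varepsilon)}{\ln(1+k_{\min}/k_{\max})}. \tag{3}$$
*Moreover, uniformly over $k\in\mathcal K$ and integers $0\le i\le m$,*
$$1-s_{k,i+1}=e^{-\theta_k(m-i)+o(m)}. \tag{4}$$

See Appendix F for the proof.

## V. Discussion of the Mean Field Model

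### A. Delay

With $q^*_{k,i}=s^*_{k,i}-s^*_{k,i+1}$ and $s^*_{k,0}=1$, the stationary equations of [1] read
$$q^*_{k,i}=\rho z_{k,i}q^*_{k,i-1},\qquad z_{k,i}=\frac12\sum_{k'}\frac{k+k'}{\bar k}\,p(k')\,(s^*_{k',i-1}+s^*_{k',i}). \tag{5}$$
Take a stationary point that is a workload distribution, so that $s^*_{k,i}\to0$ as $i\to\infty$. Let $m^*$ be its mean workload.

**Theorem 3.** *As $\varepsilon\to0$, $m^*=\ln(1/\varepsilon)/\ln(1+k_{\min}/\bar k)+O(1)$. Under the assumptions of Theorem 2, therefore,*
$$\frac m{m^*}\longrightarrow\frac{\ln(1+k_{\min}/\bar k)}{\ln(1+k_{\min}/k_{\max})}.$$

See Appendix G for the proof. The limit equals one exactly when $|\mathcal K|=1$. For $\mathcal K=\{3,b\}$ and $p(b)=b^{-2}$, it grows like $(b\ln2)/3$. Table I gives examples, including the distribution simulated in [1].

**Table I. Coefficient of $\ln(1/\varepsilon)$ in the mean workload.**

| Degree distribution | Mean field | Static graph | Ratio |
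|---|---|---|---|
| Any single degree $d\ge3$ | 1.443 | 1.443 | 1 |
| Uniform on $\{6,7,8,9\}$ | 1.701 | 1.958 | 1.15 |
| $p(3)=0.99,\ p(30)=0.01$ | 1.536 | 10.492 | 6.83 |

These are limits as $\rho\to1$. They do not conflict with the good fit reported in [1] at moderate loads.

### B. Collaboration Fairness

**Corollary 1.** *Under the assumptions of Theorem 2, a degree-$k$ user is idle with probability $\varepsilon^{\theta_k/\theta_a+o(1)}$. If $|\mathcal K|>1$, then*
$$\max_ks_{k,1}-\min_ks_{k,1}=(1+o(1))\,\varepsilon/p(k_{\min}).$$

The first claim is (4) at $i=0$, combined with (3). Every class other than $k_{\min}$ is thus idle with probability $o(\varepsilon)$, and (2) gives the second claim.

## VI. Related Work

**Mean field models on graphs.** The classical limit [2], [3] extends to suitable graphs of diverging degree [4], [5], and to sparse graphs that are resampled quickly [10]. For static sparse graphs, Gast [11] evaluates a pair approximation numerically. The degree-based model examined here is that of [1].

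**Queues with limited connectivity.** The closest lower bounds we know are the geometric tail bounds of Goldsztajn and Ferragut [6]. The workload they guarantee stays bounded as $\rho\to1$. Goldsztajn, Borst and van Leeuwaarden [12] prove that skewed neighborhoods saturate a server whose degree diverges. Both papers use monotone comparisons of networks, as we do. Fernley and Gerencsér [13] find the order of the longest queue on dynamic regular hypergraphs at small load. We know of no published determination of the heavy-traffic constant on our graphs.

**Balanced allocation.** For balls without departures, Peres, Talwar and Wieder [14] obtain logarithmic gaps on expanders, with a constant that depends on the expansion. The edge estimate behind Lemma 2 is a queueing analogue of a bound of Olesker-Taylor, Sauerwald and Zanetti, described in [15].

**Methods.** Tracking discrepancies between coupled systems is classical [16], and Okechukwu [15] applies it to graphical allocation. Appendix C uses a weighted form of expander pruning [17]. Appendix D smooths a Lovász extension by a Moreau envelope, in the spirit of the subsolution method [18]. Sample-path large deviations for fixed shortest-queue networks appear in [19]. The squaring recursion in Appendix E is a standard device from percolation theory.

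## VII. Conclusion

On static random graphs with bounded degrees of at least three, the leading heavy-traffic delay of Po2 depends on the degree distribution only through $k_{\min}/k_{\max}$. The mean field delay of [1] has the right leading term for equal degrees, and for no other such distribution. Our upper bound gives no explicit rate for the $o(1)$ term. We have not treated dynamic graphs or users of degree below three.

## Appendix A: Proof of Population Limit (Lemma 1)

For nonnegative nondecreasing $\varphi$, the formula for $\lambda_{uv}$ gives
$$\sum_{uv}\lambda_{uv}\varphi(\min(Q_u,Q_v))\le\rho\sum_u\varphi(Q_u).$$
For $1<z<1/\rho$, the function $V=\sum_uz^{Q_u}$ therefore satisfies $\mathcal LV\le(z-1)(\rho-1/z)V+N$. The chain is positive recurrent with an exponential moment. Functions of polynomial growth thus have zero stationary drift. Applying this to $\sum_u(Q_u-i)^+$ gives
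$$\sum_u\mathbb P(Q_u\ge i+1)\le\rho\sum_u\mathbb P(Q_u\ge i),$$
which proves a).

For coupled systems $Q'\le Q$, call a service ring at $u$ a *loss* if $Q'_u=0<Q_u$. For an integer $M\ge1$, we have the following fact.

> **(L)** If $Q'_u<Q_u\le M$, then a loss occurs at $u$ within time $M$ with probability at least $e^{-bM}/2$.

Indeed, it suffices that no edge at $u$ rings and that the service clock rings at least $M$ times.

Let $Q=Q^H$, and let $Q'$ run on $H$ from the empty state at time $0$. The sum $\sum_u(Q_u-Q'_u)$ never increases and drops at each loss. Its initial mean is at most $N/\varepsilon$. The quantity $e(t)=\frac1N\sum_u\mathbb P(Q'_u(t)\ne Q_u(t))$ is nonincreasing, by monotonicity. Applying (L) at times $0,M,\dots,(l-1)M$ gives
$$e(lM)\le\rho^M+2e^{bM}/(\varepsilon l).$$
Hence $e(t)\to0$, uniformly in $N$ and $H$.

For fixed $t$, influence from distance $r$ requires $r$ consecutive edges to ring in order. This has probability at most $(bt)^r/r!$. By (G2), part b) holds for the systems started empty at time $-t$. Letting $t\to\infty$ proves b), and a) shows that the limiting workloads are finite. ∎

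## Appendix B: Proof of Lower Bound

### A. Proof of Lemma 2

On $G_N$,
$$\sum_{uv}\lambda_{uv}\min(Q_u,Q_v)\le\rho\sum_uQ_u-\frac\rho b\sum_{uv}|Q_u-Q_v|,$$
where $uv$ ranges over edges. Arrivals and departures each have mean total rate $\rho N$. The zero drift of $\sum_uQ_u^2$ therefore gives $\sum_{uv}\mathbb E|Q_u-Q_v|\le bN$.

With $A_i=\{u:Q_u\ge i\}$, assumption (G1) yields
$$\sum_u\sum_v|Q_u-Q_v|=2\sum_i|A_i|(N-|A_i|)\le\frac{2N}\alpha\sum_{uv}|Q_u-Q_v|.$$
By Lemma 1, two independent copies of $Q^{\mathcal T}_o$ differ by at most $2b/\alpha$ in mean. Jensen's inequality finishes the proof. ∎

### B. Proof of Theorem 1

Let $E_k$ be the event that $d_o=k$ and all neighbors of $o$ have degree $b$. Its probability is a positive constant. Such a user receives tasks at rate at most $e^{\theta_k}$. Balance its transitions between $j$ and $j+1$ in $G_N$, and pass to the limit:
$$\mathbb P(Q_o=j+1,E_k)\le e^{\theta_k}\,\mathbb P(Q_o=j,E_k).$$
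By Lemma 2 and Markov's inequality, some $j$ with $|j-m|\le C$ has $\mathbb P(Q_o=j,E_k)\ge c$. The first claim is immediate if $i\ge j$, and follows by iterating downward if $i<j$. Taking $i=0$ and $k=a$ in (2) gives $\varepsilon\ge ce^{-\theta_am}$. ∎

## Appendix C: Proof of Removing One User (Lemma 3)

We prove the bound with $3\gamma$ in place of $\gamma$. The integers $r=r(\gamma)$ and $T=T(R)$ are chosen below. We take $\varepsilon$ small enough that $m$ is large in terms of $r$, $T$ and $\gamma$.

Work on $G_N$, with $F$ as in Lemma 1 and $\delta>0$. Put
$$Q=Q^{G_N},\qquad Q'=Q^{G_N-F},\qquad\phi=Q-Q'\ge0 .$$

**Crossings.** Suppose an arrival on a surviving edge $uv$ joins $v$ in $Q$ and $u$ in $Q'$. Then $Q_v\le Q_u$ and $Q'_u\le Q'_v$. These are not both equalities, since the coin is shared. Hence $\phi_u>\phi_v$, and one unit of $\phi$ is *transferred* from $u$ to $v$. Call the transfer a *$j$-crossing* if $\phi_u>j>\phi_v$ just before it.

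For $j\ge0$, the sum $\sum_u(\phi_u-j)^+$ can increase only at arrivals on deleted edges, and then by at most one. It decreases at every $j$-crossing and, when $j=0$, at every loss. Stationarity gives
$$\text{mean rate of $j$-crossings}\le b\delta N,\qquad\text{mean rate of losses}\le b\delta N. \tag{6}$$

**An expanding core.** Put $\xi=\eta/(b+1)$. Call $u$ *typical* if $|Q_u(0)-m|\le T$ and, during $[0,T]$:

- $u$ receives at most $(1+\xi)T$ tasks in $Q$;
- its service clock rings at most $2T$ times;
- each edge $e$ at $u$ rings between $(\lambda_e-\xi)T$ and $2T$ times.

Let $X$ be the set of atypical users. The number of tasks received by $u$ is at most $Q_u(T)-Q_u(0)$ plus its number of service rings. Lemma 2 and Chebyshev's inequality thus give $\limsup_N\mathbb E|X|/N\le C/T$.

For disjoint sets $S,S'$, let $J(S,S')$ count the arrivals during $[0,T]$ on edges between them that join $S'$ in $Q$. The count $J(S,S^c)$ equals the arrivals on edges touching $S$ minus the tasks received by $S$. So (1) gives
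$$J(S,S^c)\ge2\eta T|S|\qquad\text{if }S\cap X=\emptyset,\ |S|\le N/2 .$$

Let $U$ be a largest set of typical users with $|U|\le N/2$ and $J(U,(U\cup X)^c)\le\eta T|U|$. Then
$$\eta T|U|\le J(U,X)\le2bT|X|.$$
If $|X|\le\eta N/(8b)$, then $|U|\le N/4$, and we set $\mathcal C=(U\cup X)^c$. Otherwise set $\mathcal C=\emptyset$. In both cases $N-|\mathcal C|\le C|X|$. Moreover,
$$J(S,\mathcal C\setminus S)\ge\eta T|S|\qquad\text{for }S\subseteq\mathcal C,\ |S|\le N/4, \tag{7}$$
because a violating set could be added to $U$. In particular, such a set $S$ has at least $\eta|S|/(2b)$ neighbors in $\mathcal C\setminus S$. The core $\mathcal C$ is independent of $F$.

For $j\ge1$, define
$$S_j=\{u\in\mathcal C:\phi_u(0)\ge j\},\qquad\Omega=\{|S_1|\le N/4\},\qquad\nu_j=\frac{\mathbb E[|S_j|\mathbf 1_\Omega]}{\delta N}.$$
Every $u\in S_1$ has $Q'_u(0)<Q_u(0)\le\lceil2m\rceil$. Apply (L) to all users with this property, and use (6). For a constant $C_2$, we obtain
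$$\mathbb E|S_1|\le e^{C_2m}\delta N,\qquad\nu_1\le e^{C_2m},\qquad\mathbb P(\Omega^c)\le4e^{C_2m}\delta. \tag{8}$$

**Rapid decay over levels.** Call $u$ *$j$-exposed* if, at time $0$, a path of length at most $r$ joins $u$ to a vertex $v$ such that:

- $\phi_u>j>\phi_v$;
- the path avoids $F$;
- $|Q_w-m|\le T$ at every vertex $w$ of the path.

This property does not involve future clocks. We claim that a $j$-crossing then occurs on the path within unit time, with probability at least $c(r,T)>0$.

Choose a subpath with $\phi>j$ at its first vertex, $\phi=j$ in its interior and $\phi<j$ at its last vertex. Across an edge $yz$ with $\phi_y>\phi_z$, a transfer is forced by at most $|Q_y-Q_z|+1$ successive arrivals whose coins favor $z$. Indeed, until a transfer occurs, the arrivals close the gap in $Q$ and leave $\phi$ unchanged. Once $Q_y=Q_z$, we have $Q'_y<Q'_z$, so the next arrival is a transfer.

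Force one transfer along each edge of the subpath, in order. The last one is a $j$-crossing. Each stage raises the maximum of $Q$ on the path by at most one, so at most $r(2T+r+1)$ arrivals are prescribed. Each has rate at least $1/(2b)$. Requiring that no other clock at the path's vertices rings proves the claim.

A crossing is credited to at most $2b^{r+1}$ users. By (6), the expected number of $j$-exposed users is at most $C(r,T)\delta N$.

Now discard from $S_{j+1}$ the $j$-exposed users and the users within distance $r$ of $F$. The $r$-neighborhood of the remainder, in the graph induced by $\mathcal C$, lies inside $S_j$. On $\Omega$, expansion makes this neighborhood at least $\Gamma=(1+\eta/(2b))^r$ times as large as the remainder. Hence
$$\nu_{j+1}\le\nu_j/\Gamma+C(r,T).$$
Choose $r$ so that $\Gamma\ge\max(2,e^{2C_2/\gamma})$. Together with (8), this gives
$$\nu_j\le C(r,T)\qquad\text{for }j\ge\gamma m. \tag{9}$$

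**A uniform constant.** Set $\Delta=(2b+3)T$ and let $j>\Delta$. A typical user sees at most $2(b+1)T$ rings during $[0,T]$. So if $u\in S_{j+\Delta}$ and $v\in\mathcal C\setminus S_{j-\Delta}$, then
$$\phi_u>j>\phi_v\quad\text{and}\quad Q'_u<Q'_v\qquad\text{throughout }[0,T].$$
If $uv$ is a surviving edge, every arrival on it that joins $v$ in $Q$ is therefore a $j$-crossing. By (7), on $\Omega$ the number of $j$-crossings during $[0,T]$ is at least
$$\eta T|S_{j+\Delta}|-2bT|S_{j-\Delta}\setminus S_{j+\Delta}|-2bT|F|.$$
Taking expectations and using (6),
$$\eta\nu_{j+\Delta}\le3b+2b(\nu_{j-\Delta}-\nu_{j+\Delta}).$$
The sequence $\nu_j$ is nonincreasing and obeys (9). For large $m$, some interval $[j-\Delta,j+\Delta]\subseteq[\gamma m,2\gamma m]$ therefore has $\nu_{j-\Delta}-\nu_{j+\Delta}\le1$. It follows that
$$\nu_{\lceil2\gamma m\rceil}\le5b/\eta. \tag{10}$$

**Passage to the tree.** Let $Y$ count the pairs $(u,v)$ with $u\in F$, $\operatorname{dist}(u,v)\le R$ and $Q'_v(0)\le(1-3\gamma)m$. If such a $v$ lies in $\mathcal C$, then it lies in $S_{\lceil2\gamma m\rceil}$. We use (10) for these pairs, after setting aside three cases: $v\notin\mathcal C$; another member of $F$ lies within distance $2R$ of $u$; and $\Omega$ fails. This gives
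$$\frac{\mathbb EY}{\delta N}\le\frac{5b}\eta+b^{R+1}\left[\frac{\mathbb E(N-|\mathcal C|)}N+\delta b^{2R+1}+\frac{\mathbb E[|F|\mathbf 1_{\Omega^c}]}{\delta N}\right].$$
As $N\to\infty$, the bracket has limit superior at most
$$C/T+\delta b^{2R+1}+2e^{C_2m/2}\sqrt\delta,$$
by (8) and Cauchy–Schwarz.

By Lemma 1, the left side tends to the expected number of such $v$ on $\mathcal T$, given that $o\in F$. By monotonicity, this is at least the expected number when only $o$ is removed. Choose $T$ with $Cb^{R+1}/T\le1$, and let $\delta\to0$. Since $\mathcal T-\{o\}$ contains a copy of $\mathcal T^*$ rooted next to $o$, the lemma holds with $C_0=5b/\eta+1$. ∎

## Appendix D: Proof of Recovery (Lemma 4)

**Trimming the region.** Define $g_B$ as $g$, but without the dead edges. Let $U\subseteq B$ minimize $g_B(U)-\eta|U|$. This objective is additive over components, so each component $U'$ of $U$ has $g_B(U')\le\eta|U'|$. By (1), $U'$ touches a dead edge and $|U'|\le n/\eta$. In particular, $v\notin U$.

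Put $B'=B\setminus U$. Call an edge *active* if it touches $B'$, is not dead, and does not touch $U$. For $S\subseteq B'$, let $g'(S)$ be the rate of the active edges touching $S$, minus $|S|$. Then $g'$ is submodular, and minimality of $U$ gives
$$g'(S)=g_B(U\cup S)-g_B(U)\ge\eta|S|. \tag{11}$$

**The deficit chain.** Start $Z_u(0)=i$ for all $u\in B'$. A service ring at $u$ raises $Z_u$ by one. An arrival on an active edge selects its endpoint in $B'$ with the largest $Z$, using the coin for ties. It lowers that coordinate by one if it is positive.

On $\mathcal A_t$, we have $Q^H\ge i-Z$ on $B'$ up to time $t$. Services clearly preserve this inequality. Suppose $Q^H_u=i-Z_u$ and an arrival lowers $Z_u$. On an internal edge, the comparison and the shared coin send the task to $u$. On a live edge, the task joins $u$ because $Q^H_u<i$. It therefore suffices to bound $Z_v$.

### A. Proof of Part a)

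Let $e^\sigma=1+\eta/2$ and $V=\sum_u(e^{\sigma Z_u}-1)$. Applying (11) to the upper level sets of $Z$ gives
$$\mathcal LV\le(e^\sigma-1)\big[V+|B|-e^{-\sigma}(1+\eta)V\big]\le-cV+|B|.$$
Hence $\mathbb EV(s)\le|B|(e^{\sigma i-cs}+1/c)$. With $C_1=\sigma/c$, we get $\mathbb P(Z_v(s)\ge h)\le C|B|e^{-\sigma h}$ for $s\ge C_1i$. Upward jumps have rate one, so
$$\mathbb P\Big(\max_{[t,2t]}Z_v\ge h\Big)\le\mathbb P(Z_v(t)\ge h)+\int_t^{2t}\mathbb P(Z_v(s)=h-1)\,ds .$$
This proves a).

### B. Proof of Part b)

In this part, constants may also depend on $|B|$ and $\kappa$. For $A\subseteq B'$, put
$$\hat g(A)=\min_{A\subseteq S\subseteq B'}g'(S),\qquad\psi(A)=\ln(1+\hat g(A)).$$
The function $\psi$ is nondecreasing, with $\psi(\emptyset)=0$ and $\psi(A)\ge\ln(1+\eta)$ for $A\ne\emptyset$. We claim that
$$\psi(\{v\})\ge\theta_{d_v}+\ln\rho. \tag{12}$$
Since $g'$ is nonnegative and additive over components, it suffices to consider connected sets $S\ni v$. If all edges touching $S$ are active, then
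$$g'(S)\ge\rho(d_v+|S|-1)/b-\varepsilon|S|\ge\rho(1+d_v/b)-1 .$$
Otherwise $S$ touches a dead edge or is adjacent to $U$. As $v$ is sheltered, $|S|\ge1/\eta$, and (11) gives $g'(S)\ge1$. This proves (12).

**A smoothed potential.** For $z\in\mathbb R^{B'}$ and a large constant $M$, define
$$W(z)=\int_0^\infty\psi(\{u:z_u>s\})\,ds,\qquad\Psi(z)=\min_y\Big\{W(y)+\frac{\|z-y\|_2^2}{2M}\Big\}.$$
The function $W$ is nondecreasing and Lipschitz, so $W-CM\le\Psi\le W$.

Fix a state $z$ and a minimizer $y$, and put $\vartheta=(z-y)/M$. Since $W$ is nondecreasing and ignores negative parts, $0\le y\le z$. Thus $\vartheta\ge0$, and $\vartheta_u=0$ when $z_u=0$. Reusing $y$ at neighboring states gives
$$\Psi(z\pm e_u)\le\Psi(z)\pm\vartheta_u+1/(2M). \tag{13}$$

Let $\Lambda$ be a level set of $y$, and let $A$ be the set where $y$ is larger than on $\Lambda$. Raising $y$ slightly on a subset $D\subseteq\Lambda$ cannot improve the minimum. Hence
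$$\sum_{u\in D}\vartheta_u\le\psi(A\cup D)-\psi(A). \tag{14}$$
In particular, $\vartheta$ is bounded.

Let $S$ attain $\hat g(A)$. Applying (14) to $\Lambda\cap S$ shows that $\vartheta$ vanishes there. So any $D\subseteq\Lambda$ on which $\vartheta>0$ is disjoint from $S$. For such $D$, submodularity and (14) give
$$
\begin{aligned}
g'(A\cup D)-g'(A)&\ge g'(S\cup D)-g'(S)\ge\hat g(A\cup D)-\hat g(A)\\
&\ge e^{\sum_{u\in D}\vartheta_u}-1\ge\sum_{u\in D}(e^{\vartheta_u}-1).
\end{aligned}\tag{15}
$$

**The drift.** Let $w(e)$ be the endpoint selected by an active edge $e$. All estimates below hold for either outcome of its coin. By (13), $\mathcal Le^{\kappa\Psi}\le(I+C/M)e^{\kappa\Psi}$, where $I$ is the coin average of
$$\sum_u(e^{\kappa\vartheta_u}-1)-\sum_e\lambda_e\big(1-e^{-\kappa\vartheta_{w(e)}}\big).$$

Assign each active edge to the highest level set of $y$ that it touches. Suppose $e$ is assigned to $\Lambda$, and $u\in\Lambda$ is an endpoint of $e$. Then $z_{w(e)}\ge z_u$ and $y_{w(e)}\le y_u$, so $\vartheta_{w(e)}\ge\vartheta_u$.

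Put $D_s=\{u\in\Lambda:\kappa\vartheta_u>s\}$. The edges assigned to $\Lambda$ that touch $D_s$ have total rate $|D_s|+g'(A\cup D_s)-g'(A)$. The contribution of $\Lambda$ and its edges to $I$ is therefore at most
$$\int_0^\infty e^{-s}\Big[\sum_{u\in D_s}(e^{\kappa\vartheta_u}-1)-g'(A\cup D_s)+g'(A)\Big]ds .$$
Using (15) and summing over the level sets,
$$I\le-\sum_u(1-e^{-\kappa\vartheta_u})(e^{\vartheta_u}-e^{\kappa\vartheta_u}).$$

If $y\ne0$, lowering all its positive coordinates slightly shows that $\sum_u\vartheta_u\ge\psi(\{y>0\})\ge\ln(1+\eta)$. Then $I\le-2c$, with $c>0$ independent of $M$. Fix $M$ so that $C/M\le c$. If $y=0$, then $\Psi(z)=M\|\vartheta\|_2^2/2$ is bounded. In both cases,
$$\mathcal Le^{\kappa\Psi}\le-ce^{\kappa\Psi}+C .$$
Since $\Psi(Z(0))\le Ci$, we obtain $\mathbb Ee^{\kappa W(Z(t))}\le C'$ for $t\ge C'i$. Finally, $W(z)\ge\psi(\{v\})z_v$. Markov's inequality and (12) prove b). ∎

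## Appendix E: Proof of Amplification (Lemma 5)

**Initial smallness.** We first show that $f(\lfloor(1-3\gamma)m\rfloor)\to0$ for each $\gamma\in(0,1/3)$.

Fix an integer $R_0$. By Lemma 3, for each small $\varepsilon$ there is a depth $R\in(L,L+R_0]$ that contains a vertex with $Q^*(0)\le(1-\gamma)m$ with probability at most $(C_0+1)/R_0$.

Cover $[0,2\tau]$ by a grid of spacing $\gamma m/2$, which has at most $C/\gamma$ points. With probability $1-o(1)$, no depth-$R$ vertex has more than $\gamma m$ service rings in any grid interval. So all depth-$R$ workloads stay above $(1-2\gamma)m$ throughout $[0,2\tau]$, except with probability $C/(\gamma R_0)+o(1)$.

Apply Lemma 4a) to the vertices of depth less than $R$, with $i=\lfloor(1-2\gamma)m\rfloor$ and $t=\tau$. The only dead edge is the one above the root, so the depth-$L$ vertices are sheltered. By stationarity,
$$\limsup_{\varepsilon\to0}f(\lfloor(1-3\gamma)m\rfloor)\le C/(\gamma R_0).$$
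Now let $R_0\to\infty$.

**Squaring.** Let $0\le i\le m$. Say that a branch $\mathcal T_w$ *fails* on a time interval if, at some time in it, $Q^{\mathcal T_w}<i$ at a vertex $L$ levels below $w$.

The branches of $\mathcal T^*$ rooted at depth $2L+1$ fail on $[0,2\tau]$ independently, each with probability at most $2f(i)$. Two or more fail with probability at most $Cf(i)^2$.

For each set $\mathcal J$ of at most one such branch, take the region of vertices of depth at most $3L$ outside $\mathcal J$. Declare dead the edge above the root and the edge into $\mathcal J$. All depth-$L$ vertices are sheltered. If the set of failed branches is $\mathcal J$, then $\mathcal A_{2\tau}$ holds for this region, because $Q^*\ge Q^{\mathcal T_w}$ on every branch. Lemma 4a) and a union bound over $\mathcal J$ and the depth-$L$ vertices give
$$f(i-h)\le C_3f(i)^2+C_3me^{-\sigma h} \tag{16}$$
for a constant $C_3\ge1$.

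By (16), if $2C_3f(i)\le e^{-2^l}$, then $2C_3f(i-h_l)\le e^{-2^{l+1}}$, where
$$h_l=\big\lceil\big(2^{l+1}+\ln(4C_3^2m)\big)/\sigma\big\rceil .$$
For the $\gamma$ of the lemma, initial smallness lets us start at $l=0$ with $i=\lfloor(1-\gamma/3)m\rfloor$. Stop at the largest $l$ with $2^l\le\sigma\gamma m/6$. The total decrease of $i$ is at most $\gamma m/3+O(\ln^2m)$, and $2^l\ge\sigma\gamma m/12$. Since $f$ is nondecreasing, the lemma follows. ∎

## Appendix F: Proof of Sharp Workload (Theorem 2)

Fix $\gamma\in(0,1)$ and condition on $d_o=k$. Put
$$i_0=\lfloor(1-\gamma)m\rfloor,\qquad n=\lceil12/(\sigma\gamma)\rceil,\qquad R=\lceil(n+1)/\eta\rceil .$$
Let $\mathcal J$ be a set of at most $n$ branches rooted at depth $R+1$. Take the region of vertices of depth at most $R+L$ outside $\mathcal J$, and declare dead the edges into $\mathcal J$. The root $o$ is sheltered. The number and sizes of these regions are bounded in terms of $\gamma$.

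Choose an integer $l=l(\gamma)$ so that $t=l\tau$ is long enough for Lemma 4b) in all these regions, with level $i_0$ and $\kappa=1-\gamma$. Define failure as in Appendix E, at level $i_0$ on $[0,t]$. By independence and Lemma 5, more than $n$ branches fail with probability at most
$$\big(b^{R+1}\,l\,f(i_0)\big)^{n+1}\le C(\gamma)e^{-m}.$$
Otherwise $\mathcal A_t$ holds for one of the regions. A union bound and stationarity give, for $0\le i\le i_0$,
$$1-s_{k,i+1}\le C(\gamma)\Big[e^{-m}+(\rho e^{\theta_k})^{-(1-\gamma)(i_0-i)}\Big].$$
Since $\theta_k<1$, the right side is at most $e^{-\theta_k(m-i)+3\gamma m}$ for small $\varepsilon$. For $i_0<i\le m$, this last bound exceeds one and holds trivially. As $\gamma$ is arbitrary, Theorem 1 gives (4).

Substituting (4) at $i=0$ into (2) gives $\varepsilon=e^{-\theta_am+o(m)}$, which is (3). ∎

## Appendix G: Proof of Mean Field Workload (Theorem 3)

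Let $s^*_i=\sum_kp(k)s^*_{k,i}$ and $t_i=1-s^*_i$. Summing (5) over degrees and levels gives, as in [1, Corollary 3],
$$s^*_{i+1}=\rho s^*_i\sum_k\frac{kp(k)}{\bar k}s^*_{k,i}.$$
Hence $t_1=\varepsilon$ and $s^*_{i+1}\le s^*_i(1-at_i/b)$.

Let $\ell$ be the last index with $t_\ell\le1/(2b)$. The last inequality shows that $t_i$ grows at least geometrically up to $\ell$, and that $s^*_i$ decays at least geometrically after $\ell$. Therefore $\sum_{i\le\ell}t_i=O(1)$ and $m^*=\ell+O(1)$.

Put $\beta_k=1+k/\bar k$. Then $\beta_k(1-bt_i)\le z_{k,i}\le\beta_k$. By (5), $q^*_{k,i}=\Theta\big(q^*_{k,0}(\rho\beta_k)^i\big)$ for $i\le\ell$, and so
$$1-s^*_{k,\ell+1}=\Theta\big(q^*_{k,0}(\rho\beta_k)^\ell\big).$$
The left side is at most one for every $k$. Since $z_{k,i}$ is nondecreasing in $k$, degree $a$ has the stochastically smallest workload [1, Theorem 4]. For $k=a$, the left side is thus at least $t_{\ell+1}>1/(2b)$. Consequently,
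$$\varepsilon=\sum_kp(k)q^*_{k,0}=\Theta\big((\rho\beta_a)^{-\ell}\big).$$
This gives $\ell=O(\ln(1/\varepsilon))$, hence $\rho^\ell\to1$, and finally $\ell=\ln(1/\varepsilon)/\ln\beta_a+O(1)$. ∎
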